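# Nearly Cubic Lower Bounds for Instantiating Contexts in Conflict Resolution based Argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The skeptical and credulous argument games for conflict resolution based semantics are played on a Dung framework that may be exponential in the size $N$ of the program. We ask how small this framework can be for one context of a multi-context system. Arbitrary auxiliary arguments are allowed, but the framework must be fixed before it is known which foreign literals are accepted, rejected or undecided. For weakest-link strategies, size $O(N^3)$ suffices for both games. The exponent is optimal: for every $\varepsilon>0$ there are arbitrarily large contexts with partially ordered rules that need size $N^{3-\varepsilon}$ for the skeptical game on a single literal. If the framework has to serve both games, there are contexts for which the same bound holds under every total strategy that treats default negation in the usual way and never defeats a mapping rule. No complexity-theoretic assumption is used.

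## 1 Introduction

Argumentation gives meaning to a defeasible logic program by turning it into an abstract framework (Dung 1995). Queries can then be answered by a dispute in which the arguments are the moves and the attacks are the permitted replies. The size of the framework measures how large a repertoire the players need.

Some natural instantiations give inconsistent conclusions (Caminada and Amgoud 2007). Baláž, Frtús and Homola (2013) avoid this by taking resolutions of conflicts as the abstract arguments. Frtús (2014) supplied skeptical and credulous games for their semantics and adapted the games to acyclic multi-context systems. There, each context builds its moves from its own rules and consults other contexts about foreign literals.

These games may have exponentially many moves. In the related setting of assumption-based argumentation, rewriting the rules first can give a framework of polynomial size (Lehtonen et al. 2023). We know of no published lower bound on such rewritings for conflict resolution.

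In this paper we determine the optimal exponent for weakest-link strategies. We allow any framework, however it is found, provided that it works for all statuses of the foreign literals. For contexts of size $N$ and any $\varepsilon>0$ we prove the following.

- Under a weakest-link strategy, a framework of size $O(N^3)$ answers all skeptical and credulous queries (Proposition 1).
- Some arbitrarily large contexts need size $N^{3-\varepsilon}$ to answer the skeptical and the credulous query about one literal. This holds for every total strategy that resolves undercutting conflicts by their default literal and never defeats a mapping rule (Proposition 3).
- For some arbitrarily large contexts with a weakest-link strategy over a partial order, one skeptical query alone needs size $N^{3-\varepsilon}$ (Proposition 4).

The construction pays a factor $N$ for testing each rule separately, and another factor $N$ for excluding circular derivations. The main contribution is the proof that both factors are needed together, even though the framework may contain cycles.

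Sections 2 and 3 recall the formalism. Section 4 defines instantiations of contexts and gives the construction. Section 5 proves a lower bound for monotone networks with cycles, and Section 6 transfers it to argumentation.

## 2 Preliminaries

### 2.1 Argumentation Framework

A *framework* $\mathcal F=(\mathcal A,\mathcal R)$ consists of a set of arguments and an attack relation. Its *size* is $|\mathcal A|+|\mathcal R|$. A set $E$ *defends* an argument if it attacks all attackers of that argument. An attack-free set is *admissible* if it defends its members, and is a *complete extension* if it defends exactly its members.

Every admissible set lies in a complete extension. The least complete extension is called *grounded*. In a finite framework it is obtained from the empty set by repeatedly adding defended arguments (Dung 1995).

A *complete labelling* gives each argument a label In, Out or Undec, so that an argument is In iff all its attackers are Out, and Out iff some attacker is In. The complete extensions are exactly the In-sets of complete labellings (Caminada 2006).

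### 2.2 Defeasible Logic Program

A *classical literal* is an atom $a$ or its negation $\neg a$. A *default literal* has the form ${\sim}L$ with $L$ classical. A *program* is a finite set of strict rules $L_1,\dots,L_n\to L$ and defeasible rules $L_1,\dots,L_n\Rightarrow L$ with classical heads. Its *size* is the number of occurrences of literals.

In a context, some literals are *foreign* and the others are *local*. Foreign literals occur only in bodies of defeasible rules, called *mapping rules*. A context never looks inside a foreign literal, so we treat each of them as an atom.

## 3 Conflict Resolution based Semantics

We follow Frtús (2014). An *argument* is either $[L]$, for a local default literal or a foreign atom $L$, or a *deductive* argument, obtained by applying a rule to arguments for its body. The *vulnerabilities* are the defeasible rules and the local default literals. They form the set $\mathcal V$, and $\mathrm{Vuls}(A)$ denotes those used in $A$.

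A *rebutting conflict* consists of deductive arguments for $L$ and $\neg L$. An *undercutting conflict* consists of a deductive argument for $L$ and the argument $[{\sim}L]$. We call ${\sim}L$ the default literal of this conflict.

**Definition 1 (Conflict Resolution).** A *conflict resolution* is a pair $R=(\{A,B\},V)$, where $\{A,B\}$ is a conflict and $V\in\mathrm{Vuls}(A)\cup\mathrm{Vuls}(B)$. Name the arguments so that $V\in\mathrm{Vuls}(A)$, and put
$$res(R)=V,\qquad vuls(R)=(\mathrm{Vuls}(A)\setminus\{V\})\cup\mathrm{Vuls}(B).$$
A *strategy* $\sigma$ is a set of conflict resolutions. It is *total* if it resolves every conflict. A *context* is a program together with a strategy, and its size is the size of the program.

Suppose first that there are no foreign atoms. The *instantiation* has the set of arguments $\sigma$, and $R$ attacks $R'$ iff $res(R)\in vuls(R')$ (Frtús 2014, Proposition 1). With respect to a complete extension $E$, a vulnerability $V$ is Out if $V\in res(E)$. It is In if $E$ attacks every $R\in\sigma$ with $res(R)=V$. The *output* of $E$ consists of the conclusions of arguments whose vulnerabilities are all In. A literal is entailed *skeptically* if it belongs to every output, and *credulously* if it belongs to some output.

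We use two families of strategies. The first is the form of the weakest-link principle adopted in this paper.

**Definition 2 (Weakest-Link Strategy).** Let $\prec$ be a strict partial order on defeasible rules. The *weakest-link strategy* resolves each undercutting conflict by its default literal. It resolves each rebutting conflict by every rule that is $\prec$-minimal among the defeasible rules used in the conflict.

**Definition 3 (Standard Strategy).** A strategy is *standard* if it is total, resolves each undercutting conflict only by its default literal, and never uses a mapping rule as a resolution.

Foreign atoms receive their status from a second context.

**Definition 4 (Input).** An *input* $x$ assigns In, Undec or Out to each foreign atom. It is supplied by a context that has the rule $\to f$ for each In atom, the rule ${\sim}f\to f$ for each Undec atom, and no other rules. This context resolves its conflicts by their default literals.

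The two contexts form an acyclic multi-context system, and *entailment under $x$* refers to its monolithic program. That is, resolutions mentioning an Out atom disappear, and in the remaining ones each $[f]$ is replaced by the unique argument for $f$.

Let $pre(R)$ consist of $vuls(R)$ and the foreign atoms occurring in the conflict of $R$. For a set $S$ of vulnerabilities and foreign atoms, put
$$D(S)=\{res(R)\mid R\in\sigma,\ pre(R)\subseteq S\}.$$

**Lemma 1.** *Let $T$ and $U$ be the sets of In and Undec atoms of an input. The pairs $(I,O)$ of In and Out members of $\mathcal V$ given by complete extensions are exactly the disjoint pairs satisfying*
$$O=D(I\cup T),\qquad I=\mathcal V\setminus D\big((\mathcal V\setminus O)\cup T\cup U\big).$$
*A local literal is in the output iff it has an argument whose vulnerabilities and foreign atoms lie in $I\cup T$.*

*Proof.* Assume first that there are no foreign atoms. Let $E\subseteq\sigma$ and $O=res(E)$. Then $E$ attacks $R$ iff $vuls(R)$ meets $O$. Hence the vulnerabilities all of whose resolutions are attacked by $E$ form the set $I=\mathcal V\setminus D(\mathcal V\setminus O)$, and $E$ defends $R$ iff $vuls(R)\subseteq I$.

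If $E$ is complete, it follows that $O=D(I)$. The sets $I$ and $O$ are disjoint because $E$ is attack-free. Conversely, given a disjoint solution, the set $E=\{R\in\sigma\mid vuls(R)\subseteq I\}$ has $res(E)=O$, is attack-free, and defends exactly its members.

Now apply this to the monolithic program. An In atom contributes no vulnerability to an argument. An Undec atom $f$ contributes ${\sim}f$, for which both equations say that ${\sim}f\in I$ iff ${\sim}f\in O$. By disjointness it lies in neither set. Substituting these facts gives the statement. ∎

A program with circular rules can have infinitely many conflicts, so we permit infinite strategies. By Lemma 1, keeping one resolution for each pair $(res(R),pre(R))$ gives a finite strategy, as required by Frtús, with the same outputs.

**Example 1.** For $u\in\{1,2\}$ and $1\le\gamma\le k$, take foreign atoms $f_{u\gamma}$ and the rules
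$$\Rightarrow p_u\qquad p_u,f_{u\gamma}\Rightarrow g_\gamma\qquad g_1,\dots,g_k\to h\qquad \to\neg h.$$
There are $2^k$ rebutting conflicts. Let the strategy be standard and let no foreign atom be Out. Then $\Rightarrow p_u$ is never In, and it is Out iff $f_{u1},\dots,f_{uk}$ are all In. A derivation of $h$ that mixes $p_1$ and $p_2$ defeats neither rule.

## 4 Instantiation of Contexts

The games of Frtús adapt the usual grounded and preferred games, which are sound and complete on every finite framework (Modgil and Caminada 2009). We may therefore replace the instantiation by any framework that gives the same answers. As in Maher's (2012) notion of simulation, the answers must stay the same when outside information is added.

**Definition 5 (Open Instantiation).** An *open instantiation* of a context is a finite framework $\mathcal F$ in which each foreign atom is an unattacked argument. Some local literals $L$ have a designated non-foreign argument $A_L$. For an input $x$, the framework $\mathcal F_x$ is obtained by deleting the Out atoms and letting each Undec atom attack itself.

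We call $\mathcal F$ *skeptically correct for $L$* if, for every input $x$, the literal $L$ is skeptically entailed under $x$ iff $A_L$ lies in every complete extension of $\mathcal F_x$. *Credulous correctness* is defined in the same way, with credulous entailment and some complete extension.

The construction below makes one copy of the program for each rule to be tested, and then unrolls each copy. Both devices are known from simulations of unit propagation (Bessiere et al. 2009).

**Proposition 1.** *A context of size $N$ with a weakest-link strategy has an open instantiation of size $O(N^3)$ that is skeptically and credulously correct for all local literals over its atoms.*

*Proof.* We first express membership in $D(S)$ by Horn programs whose input facts are the members of $S$.

Fix a defeasible rule $V$ and discard the rules $r\prec V$. For each literal $L$ introduce three atoms:

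- $L^0$ says that $L$ has an argument whose vulnerabilities and foreign atoms lie in $S$;
- $L^1$ says the same for $S\cup\{V\}$;
- $L^2$ says that some argument of the latter kind uses $V$.

For a default literal or foreign atom $L$, derive $L^0$ and $L^1$ from $[L\in S]$. For each remaining rule $r$ with body $L_1,\dots,L_n$ and head $L$, take
$$L^0\leftarrow L_1^0,\dots,L_n^0,[r\in S]\qquad\quad r^1\leftarrow L_1^1,\dots,L_n^1,[r\in S]$$
$$L^1\leftarrow r^1\qquad\quad L^2\leftarrow r^1,L_i^2\quad(1\le i\le n).$$
Omit the conditions $[r\in S]$ if $r$ is strict. If $r=V$, omit the condition in the rule for $r^1$ and add $L^2\leftarrow r^1$. Induction on derivations gives the stated meanings. By Definitions 1 and 2, $V\in D(S)$ iff $L^2$ and $(\neg L)^0$ are derived for some classical $L$.

One more copy of the rules for the atoms $L^0$, with no rule discarded, decides whether $L$ has an argument within $S$. For classical $L$ this is equivalent to ${\sim}L\in D(S)$.

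There are at most $N+1$ Horn programs, each of size $O(N)$. Each reaches its least model in $O(N)$ rounds. Unrolling the rounds gives an acyclic monotone circuit of total size $O(N^3)$. It has a gate $d_V$ for each statement $V\in D(S)$, and a gate $A_L$ for each statement that $L$ has an argument within $S$.

Make every gate, vulnerability and foreign atom an argument. For an OR gate, add one argument that is attacked by all inputs of the gate and attacks the gate. For an AND gate, add such an argument for each input separately. Finally, let $d_V$ attack $V$.

A deleted atom behaves like an argument labelled Out. Each labelling of the circuit inputs extends uniquely to the gates and auxiliary arguments in accordance with the labelling conditions. A gate is then In iff it is true on the set of In inputs, and Out iff it is false on the set of inputs that are not Out. The labelling conditions at the vulnerabilities are therefore the equations of Lemma 1. Moreover, $A_L$ is In exactly when $L$ is in the corresponding output. ∎

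## 5 Monotone Networks

The unrolling is needed in this construction because a cycle of gates could defend itself. To show that no other use of cycles saves much, we study circuits in which circular support counts as valid.

**Definition 6 (Network).** A *network* is a finite directed graph with one output vertex. Each vertex is an AND vertex, an OR vertex, or a *leaf*, which has no successors and carries a label. Given a set $X$ of labels, a set $\Gamma$ of vertices is *self-supporting* if

- the label of every leaf in $\Gamma$ belongs to $X$,
- every AND vertex in $\Gamma$ has all its successors in $\Gamma$, and
- every OR vertex in $\Gamma$ has a successor in $\Gamma$.

The network *accepts* $X$ if its output lies in a self-supporting set. Its *size* is the number of vertices and edges.

Our proof uses the sunflower approximations of Razborov (1985) and Alon and Boppana (1987). The hard function is built from the generation problem of Raz and McKenzie (1999). The passage from a monotone circuit to a refutation of small width is the idea behind lifting theorems (Garg et al. 2018; Lovett et al. 2022). We walk backwards through this refutation as in the width game of Atserias and Dalmau (2008). Related pursuit arguments give depth bounds in de Rezende et al. (2025).

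Approximation bounds are known to extend to cyclic circuits evaluated at their least fixed point (Nakayama and Maruoka 1995; Cavalar and Oliveira 2025). Our function has such circuits of quadratic size, so the last factor must come from elsewhere. We obtain it from the order in which the approximations change. The final count resembles the quadratic bound for a sequence containing all permutations as subsequences (Kleitman and Kwiatkowski 1976).

### 5.1 Switched Program

Fix an integer $w\ge3$ and let $\ell$ be sufficiently large. Put
$$k=w+1,\qquad b=3w+1,\qquad M=2^\ell,\qquad m=\lceil M^{4/w}\rceil.$$
Constants in asymptotic notation may depend on $w$.

For each word in $\{0,1\}^\ell$ take $\ell^2$ *stations* carrying this word. Add one further station, the *origin*, which carries no word. The origin *feeds* every other station. A station $s'$ also feeds a station $s\ne s'$ if the word of $s$ arises from that of $s'$ by deleting the first letter and appending a letter.

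The program has $k$ disjoint *lanes*. In each lane, a station $s$ has *cells* $(s,j,i)$ for $1\le j,i\le b$, except that the origin has only the cells with $i=b$. The cells with given $s$ and $j$ form *column $j$* of $s$. Each cell consists of $m$ atoms of its own. Lane $\gamma$ also has a goal atom $g_\gamma$.

**Definition 7 (Switched Program).** The *switched program* has the following rules in each lane $\gamma$.

1. *Transfer rules.* Whenever $s'$ feeds $s$, take the patterns
$$(s',1,b)\to(s,j,1),\qquad (s,j,i-1),\,(s',i,b)\to(s,j,i)$$
for $1\le j\le b$ and $2\le i\le b$. Replace each cell by one of its atoms in all possible ways.
2. *Goal rules.* Take $a\to g_\gamma$ for each atom $a$ of each cell $(s,1,b)$.
3. *Facts.* For each $u\in\{1,\dots,M\}$ and each atom $a$ of the origin, take a separate copy of $\to a$. It belongs to *block $u$*.

Let $X$ be a set of these rules. Block $u$ *succeeds in $X$* if all $k$ goals follow from the transfer rules, goal rules and facts of block $u$ that lie in $X$. The set $X$ is *successful* if some block succeeds in it.

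The switched program has size $O(Mm^3\ell^4)$. Although it is sparse, a derivation can visit the words in very many orders. Call a sequence of words $\omega_1,\dots,\omega_M$ *realizable* if there are distinct stations $s_0,\dots,s_d$, with $d=(M-1)\ell+1$, such that $s_0$ is the origin, each station feeds the next, and $s_{(\tau-1)\ell+1}$ carries $\omega_\tau$ for every $\tau$. We call $s_{(\tau-1)\ell+1}$ the $\tau$-th *stop*.

**Lemma 2.** *At least $M^M/2$ sequences are realizable.*

*Proof.* Concatenate $M$ independent uniform words and consider the $d$ windows of length $\ell$. Split the windows into $\ell$ classes by their starting position modulo $\ell$. Each class consists of at most $M$ independent uniform words. A given word occurs at least $\ell$ times in a given class with probability at most $\binom M\ell M^{-\ell}\le1/\ell!$.

Since $\ell2^\ell/\ell!<1/2$, with probability at least $1/2$ every word occurs in fewer than $\ell^2$ windows. In that case, assign to the windows distinct stations $s_1,\dots,s_d$ carrying their words. ∎

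**Proposition 2.** *A network that accepts exactly the successful sets has size at least $M^3/\ell^{O(1)}$.*

The rest of this section proves the proposition. Fix such a network. Replace each vertex with more than two successors by a binary tree of vertices of the same type. This preserves acceptance, and the resulting number $n$ of vertices is at most the original size. We may assume $n\le M^3$.

### 5.2 Approximation

Regard each atom of a cell as a variable with values in $\{0,1\}$. For each block $u$, add a variable $c_u$ with values in $\{1,\dots,k\}$. Give each rule a *clause*:

- a transfer rule has the clause "some body atom is 0 or the head is 1";
- a goal rule $a\to g_\gamma$ has the clause "$a=0$";
- a fact $\to a$ of block $u$ in lane $\gamma$ has the clause "$c_u\ne\gamma$ or $a=1$".

Each clause is a disjunction of at most $k$ equations of the form variable = value.

For an assignment $y$ to all variables, let $X(y)$ consist of the rules whose clauses are true. This set is never successful. Indeed, in lane $y(c_u)$, block $u$ derives only atoms of value 1, whereas the available goal rules need an atom of value 0.

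Put $W=2w+2$. A *term* is a set of at most $W$ equations on distinct variables. An assignment, possibly partial, *satisfies* a family of terms if it contains one of them. A *sunflower* is a collection of distinct sets whose pairwise intersections all equal one set, its *core*.

**Definition 8 (Closed Family).** A family of terms is *closed* if it contains every term extending one of its members, and the core of every sunflower formed by $\ell^2$ of its members. Its *support* is the set of variables occurring in its minimal terms.

The family $\top$ of all terms is closed, and so are intersections of closed families. Thus every family has a least closed superfamily, its *closure*. Put $H=W!\,\ell^{2W}$.

**Lemma 3.** *A strict chain of closed families has at most $H$ steps. The support of a closed family has at most $WH$ variables.*

*Proof.* By the theorem of Erdős and Rado (1960), any collection of more than $W!\,r^W$ sets of size at most $W$ contains a sunflower with $r+1$ members. We use it with $r=\ell^2$.

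Given an increasing chain, choose one new term at each step. If $r+1$ of these terms formed a sunflower, the first $r$ would already force the core, and hence the last term, into the family preceding the last of these steps. This is a contradiction.

Likewise, $r+1$ minimal terms of a closed family cannot form a sunflower, since they would all equal its core. So there are at most $H$ minimal terms. ∎

We now assign a closed family to each vertex. A leaf receives all terms containing an equation from the clause of its rule. This family is closed: among $\ell^2>k$ of its members two contain the same equation of the clause, and in a sunflower that equation lies in the core.

All other vertices start with $\top$. An *update* at an AND vertex replaces its family by the intersection of the families of its successors. An update at an OR vertex uses the closure of their union. Perform updates that change a family, one at a time, for as long as possible. Both operations are monotone, so by induction the families only shrink. By Lemma 3, each vertex is updated at most $H$ times.

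**Lemma 4.** *The final family of the output is empty.*

*Proof.* Choose $y$ uniformly at random. Consider a sunflower of $\ell^2$ terms, and call a member with the core removed a *petal*. A variable occurs in at most $k$ petals, so we can greedily select at least $\ell^2/(kW)$ petals on disjoint sets of variables. The probability that $y$ contains the core but no member is therefore at most
$$(1-k^{-W})^{\ell^2/(kW)}=2^{-\Omega(\ell^2)}.$$

The final family of an OR vertex arises from the union of the final families of its successors by repeatedly adding a core and its extensions. There are $2^{O(\ell)}$ terms, so all OR vertices together need $2^{O(\ell)}$ such additions. Call $y$ *bad* if it satisfies the final family of some OR vertex but the final family of none of its successors. By the union bound, $y$ is bad with probability less than $k^{-W}$.

If $y$ is not bad, the vertices whose final families it satisfies form a self-supporting set for $X(y)$. As $X(y)$ is not successful, this set does not contain the output. But any term is contained in $y$ with probability at least $k^{-W}$. So the final family of the output has no term. ∎

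### 5.3 Order of Updates

A *record* is a vertex together with a family assigned to it. List first the records of the leaves, and then those produced by the updates, in chronological order. There are at most $nH$ records. The *premises* of an update record are the at most two families from which it was computed. Each premise is $\top$ or belongs to an earlier record.

Choose one atom from each cell, uniformly and independently. A given support contains more than $w$ chosen atoms with probability at most
$$(WH)^{w+1}m^{-(w+1)}\le \ell^{O(1)}M^{-4}.$$
Since $nH\le M^3\ell^{O(1)}$, we can fix a choice for which the support of every record contains at most $w$ chosen atoms. From now on we identify each cell with its chosen atom.

By averaging, fix a block $u$ such that the number $\lambda$ of records with $c_u$ in their support satisfies
$$\lambda\le nWH^2/M.\tag{1}$$
Call these records *marked*. Let $Q$ consist of the chosen atoms and $c_u$. The *trace* of a record is the intersection of its support with $Q$. An assignment $z$ to $Q$ has two properties.

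- **(P1)** Whether $z$ satisfies the family of a record depends only on the values of $z$ on the trace.
- **(P2)** If $z$ satisfies the families of two records, it satisfies their intersection.

The first holds because it suffices to inspect minimal terms. For the second, take a minimal term contained in $z$ from each family. Each has at most $w+1$ equations, so their union is a term, and it lies in both families.

All choices so far are independent of the sequence of words in the next lemma.

**Lemma 5.** *For every realizable sequence $\omega_1,\dots,\omega_M$ there are marked records $\rho_1\le\dots\le\rho_M$, in the order of the list, such that the trace of $\rho_\tau$ contains a cell of a station carrying $\omega_\tau$.*

*Proof.* Let $s_0,\dots,s_d$ realize the sequence. Let $X$ contain, in every lane and on the chosen atoms only, the facts of block $u$, the transfer rules from each $s_{t-1}$ to $s_t$, and the goal rule for $(s_d,1,b)$. Block $u$ succeeds in $X$. Fix a self-supporting set $\Gamma$ for $X$ that contains the output.

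*Scenarios.* A *route* is a sequence $j_0,\dots,j_d$ of column numbers with $j_d=1$. A *scenario* consists of a route for each lane and a value of $c_u$, called the *active lane*. It defines an assignment $z$ to $Q$. In each lane, the cell $(s_t,j,i)$ has value 0 iff
$$j=j_t\quad\text{and}\quad(t=0\ \text{ or }\ i\ge j_{t-1}).$$
All other cells have value 1.

This assignment satisfies the clauses of the goal rules in $X$. It also satisfies those of the transfer rules in $X$. Indeed, suppose that the head $(s_t,j_t,i)$ is 0. If $i=j_{t-1}$, the body atom $(s_{t-1},i,b)$ is 0. If $i>j_{t-1}$, the body atom $(s_t,j_t,i-1)$ is 0. So the only rule of $X$ with a false clause is the fact for $(s_0,j_0,b)$ in the active lane.

*The invariant.* We walk backwards through the records. We maintain a record $\rho$, a scenario and a current stop $s_t$ such that:

- **(a)** the vertex of $\rho$ is in $\Gamma$, and $z$ does not satisfy the family of $\rho$;
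- **(b)** in the active lane, the trace of $\rho$ misses column $j_{t'}$ of $s_{t'}$ for every $t'<t$;
- **(c)** in the active lane, the trace of $\rho$ misses the station $s_t$.

Start with the last record of the output, any scenario, and $t=d$. By Lemma 4 the family and the trace are empty, so the invariant holds.

*One step.* The record $\rho$ is not a leaf record. Otherwise, by (a), its rule would be the fact for $(s_0,j_0,b)$ in the active lane. That cell would be in its trace, contrary to (b) and $t\ge1$.

The traces of $\rho$ and of its recorded premises contain at most $3w<b$ cells in total. For every $t'<t$, replace $j_{t'}$ in the active lane by a column of $s_{t'}$ that all these traces miss. This changes $z$ only in $s_t$ and in the old and new columns of the earlier stations. By (b), (c) and the choice of the new columns, no variable in the trace of $\rho$ changes. Thus (a) still holds, by (P1).

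If the vertex of $\rho$ is an AND vertex, all its successors are in $\Gamma$, and by (P2) some premise is not satisfied by $z$. If it is an OR vertex, some successor is in $\Gamma$. The corresponding premise is a subfamily of the family of $\rho$, so it is not satisfied. An unsatisfied premise is not $\top$. In both cases we obtain an earlier record $\rho'$ for which (a) and (b) hold.

Move to $\rho'$ and restore (c) as follows.

- If $\rho'$ is not marked, *restart*. Its trace has at most $w<k$ cells, so it misses some lane. Make this lane active and set $t=d$. In $z$ only $c_u$ changes, so (a) is preserved. Conditions (b) and (c) hold because the trace misses the whole lane.
- If $\rho'$ is marked, then as long as its trace meets the current stop in the active lane, *charge* this stop to $\rho'$ and move to the preceding stop. Halt when the first stop has been charged. Decreasing $t$ preserves (a) and (b), so the invariant is restored unless we halt.

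Every step leads to an earlier record, so the walk must halt. After the last restart, or from the beginning if there was none, the stops $M,M-1,\dots,1$ are charged in this order. Let $\rho_\tau$ be the record to which the $\tau$-th stop is then charged. These records have the required properties. ∎

*Proof of Proposition 2.* There are at most $\binom{\lambda+M}{M}$ nondecreasing sequences of $M$ marked records. The trace of each record accounts for at most $w$ words. Lemmas 2 and 5 give
$$\frac{M^M}{2}\le\binom{\lambda+M}{M}w^M\le\left(\frac{3w(\lambda+M)}{M}\right)^M.$$
Hence $\lambda\ge M^2/(6w)-M$. By (1), $n\ge \lambda M/(WH^2)\ge M^3/\ell^{O(1)}$. ∎

## 6 Lower Bounds for Complete Semantics

Fix $\varepsilon$ with $0<\varepsilon\le1$, and take $w\ge36/\varepsilon$. Both contexts below have size
$$N=O(Mm^3\ell^4)\le M^{1+\varepsilon/3}\ell^{O(1)}.$$
Since $(3-\varepsilon)(1+\varepsilon/3)<3$, Proposition 2 gives the bound $N^{3-\varepsilon}$ for large $\ell$, once we turn an open instantiation into a network for the successful sets with a constant factor increase in size.

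Both contexts have a foreign atom $f_r$ for each rule $r$ of the switched program. Each transfer or goal rule $r$, with body $B$ and head $a$, becomes the mapping rule $f_r,B\Rightarrow a$. The contexts differ in their treatment of the facts.

### 6.1 Instantiation for Both Games

**Proposition 3.** *For every $\varepsilon>0$ there are programs of arbitrarily large size $N$, each with a literal $q$ and admitting a standard strategy, with the following property. Under every standard strategy, each open instantiation that is both skeptically and credulously correct for $q$ has size at least $N^{3-\varepsilon}$.*

*Proof.* Replace each fact $r=(\to a)$ of block $u$ by $f_r,p_u\Rightarrow a$. Add, for $1\le u\le M$, the rules
$$\Rightarrow p_u\qquad {\sim}p_u\to q\qquad g_1,\dots,g_k\to h\qquad\to\neg h.$$
Call the rules $\Rightarrow p_u$ *probes*. Every rebutting conflict consists of $[\to\neg h]$ and an argument for $h$, and the latter uses a probe. So standard strategies exist. Fix one.

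Given $X$, let the input $x$ make $f_r$ In for $r\in X$ and Undec otherwise. Consider any pair $(I,O)$ from Lemma 1. Mapping rules are never resolutions, so they lie in $I$.

For each $u$ there is an argument for $h$ whose only probe is $\Rightarrow p_u$. The conflict of every such argument must be resolved by that probe, and the set $pre$ of this resolution contains only mapping rules and foreign atoms. No foreign atom is Out, so no probe lies in $I$.

Consequently, $\Rightarrow p_u$ lies in $O=D(I\cup T)$ iff some argument for $h$ uses no other probe and only In foreign atoms. This says that block $u$ succeeds in $X$. Further, ${\sim}p_u\in I$ iff $(\Rightarrow p_u)\in O$. Thus skeptical and credulous entailment of $q$ under $x$ are both equivalent to the success of $X$.

Let $\mathcal F$ be correct for $q$ in both senses, and let $G$ be its grounded extension. The framework $\mathcal F$ itself corresponds to the input in which all atoms are In. So $G$ contains $A_q$ and all foreign atoms.

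We make the arguments of $\mathcal F$ into the vertices of a network with output $A_q$. The atom $f_r$ is a leaf labelled $r$. Every other member of $G$ is an AND vertex whose successors are its attackers. Every argument outside $G$ is an OR vertex whose successors are its attackers in $G$.

Suppose that $\Gamma$ is self-supporting for $X$ and contains $A_q$. Then $\Gamma\cap G$ contains no Undec atom, so it is attack-free in $\mathcal F_x$. By the definition of the network it defends its members. Hence $A_q$ lies in a complete extension of $\mathcal F_x$, and $X$ is successful by credulous correctness.

Conversely, let $X$ be successful. By skeptical correctness, $A_q$ lies in the grounded extension $G_x$ of $\mathcal F_x$. No member of $G_x$ attacks itself, so whatever a subset of $G_x$ defends in $\mathcal F_x$ it also defends in $\mathcal F$. Induction on the construction of $G_x$ gives $G_x\subseteq G$. The set $G_x$ together with its attackers is then self-supporting for $X$.

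The network therefore accepts exactly the successful sets, and Proposition 2 applies. ∎

### 6.2 Instantiation for the Skeptical Game

Credulous correctness was used above to rule out circular support. It can be dropped if accepting $q$ means showing that no derivation exists. Preferences allow us to pose that question for each block separately.

**Proposition 4.** *For every $\varepsilon>0$ there are contexts of arbitrarily large size $N$, each with a weakest-link strategy and a literal $q$, such that every open instantiation that is skeptically correct for $q$ has size at least $N^{3-\varepsilon}$. The programs contain no default negation, and the partial order is generated by $O(N)$ pairs.*

*Proof.* Replace each fact $r=(\to a)$ of block $u$ by $f_r,\alpha_u,\beta_u\Rightarrow a$. Add, for $1\le u\le M$, the rules
$$\Rightarrow\alpha_u\qquad\Rightarrow\beta_u\qquad\Rightarrow p_u\qquad p_u,g_1,\dots,g_k\to h,$$
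together with $\to\neg h$ and $p_1,\dots,p_M\to q$. Name each defeasible rule with an empty body by its head. Let $\prec$ be the transitive closure of
$$\alpha_{u-1}\prec\alpha_u,\qquad\alpha_{u-1}\prec p_u,\qquad\beta_{u+1}\prec\beta_u,\qquad\beta_{u+1}\prec p_u,$$
taken whenever the indices exist. The rules below $p_u$ are the $\alpha_v$ with $v<u$ and the $\beta_v$ with $v>u$. So $p_u$ resolves a rebutting conflict in which it occurs iff all facts of the switched program used there belong to block $u$.

Given $X$, let the input $x$ make $f_r$ Undec for $r\in X$ and Out otherwise. Every rebutting conflict contains a foreign atom, and no foreign atom is In. By Lemma 1 no rule lies in $O$. The second equation of that lemma then shows that $p_u\in I$ iff block $u$ does not succeed in $X$. Thus $q$ is skeptically entailed under $x$ iff $X$ is not successful.

Let $\mathcal F$ be skeptically correct for $q$. For each non-foreign argument $A$, create an OR vertex $A^\vee$ and an AND vertex $A^\wedge$. For each attacker $B$ of $A$, add edges from $A^\vee$ to $B^\wedge$ and from $A^\wedge$ to $B^\vee$. For a foreign atom, let $f_r^\wedge$ be a leaf labelled $r$, and let $f_r^\vee$ be an AND vertex without successors. The output is $A_q^\vee$.

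The complement of the largest self-supporting set for $X$ is the least set $\Delta$ such that, for all rules $r$ and non-foreign arguments $A$,

- $f_r^\wedge\in\Delta$ if $r\notin X$;
- $A^\wedge\in\Delta$ if $B^\vee\in\Delta$ for some attacker $B$ of $A$;
- $A^\vee\in\Delta$ if $B^\wedge\in\Delta$ for every attacker $B$ of $A$.

Read $A^\vee\in\Delta$ as "$A$ is accepted", and $A^\wedge\in\Delta$ as "$A$ is deleted or attacked by an accepted argument". These conditions are then the inductive construction of the grounded extension of $\mathcal F_x$, in which no foreign atom is accepted. So the network accepts $X$ iff $A_q$ is outside this extension, that is, iff $X$ is successful. Proposition 2 applies. ∎

## 7 Conclusion

For weakest-link strategies, the exponential framework behind the argument games can be replaced by a cubic one. If the framework must work for all statuses of the foreign literals, the exponent 3 cannot be lowered, even for one skeptical query. If it must serve both games, the nearly cubic lower bound holds on suitable programs under every standard strategy.

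The lower bounds concern the size of the framework and rely on undecided foreign literals. They do not bound the running time of a reasoner or the size of an individual game tree. We leave open whether the loss of $N^\varepsilon$ can be removed, whether Proposition 4 holds for linear preference orders, and what size is needed when only the credulous game has to be correct.
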